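\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ps}[2]{\langle{#1},{#2}\rangle}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}[thm]{Assumptions}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\title[The slowest trend to equilibrium]{The slowest trend to equilibrium for one-dimensional log and Riesz gases under convex potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how slowly a one-dimensional log gas can relax in a convex confining potential. If the equilibrium measure occupies an interval of length $2R$, we prove that every compactly supported solution of the mean-field gradient flow converges to it in $W_\infty$ at the exponential rate $\lambda_-/R^2$ or faster, where $\lambda_-=0.8375\ldots$ is the first positive root of the Bessel equation $J_{-\lambda}(\lambda)=0$. The potential may have flat parts, corners and hard walls, and the prefactor depends only on $R$ and on the initial distance. The rate is optimal and is attained by the Marchenko--Pastur law. It also gives the best constant in the free Poincar\'e inequality of Ledoux and Popescu over all convex potentials. We prove the corresponding sharp rates for Riesz interactions with $W''=|x|^{-\eta}$, $1<\eta<3$. Finally, the linearization around a stationary log gas filling an interval of length $2R$ has a spectral gap as soon as $\inf V''>-4/(3R^2)$, and the number $4/3$ is sharp.
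\end{abstract}

\maketitle

\section{Introduction}
\subsection{Granular media equation and universal rates}
We consider on the real line the granular media equation
\begin{equation}\label{eq:flow}
\partial_t\mu=\partial_x\left[\mu\,\partial_x\left(\tfrac12V+W*\mu\right)\right],
\end{equation}
understood as the Wasserstein gradient flow of
\[
\Sigma(\mu)=\frac12\int V\,d\mu+\frac12\iint W(x-y)\,\mu(dx)\mu(dy),
\]
for a singular repulsion $W$ and an arbitrary convex well $V$.

\begin{assump}\label{assumpA}
For some $s\in(0,1)$, and with $\eta=1+2s$,
\begin{itemize}
\item[(A1)] $W(x)=-\log|x|$ if $s=\frac12$ and $W(x)=\frac{|x|^{1-2s}}{2s(2s-1)}$ otherwise, so that $W''(x)=|x|^{-\eta}$ for $x\ne0$,
\item[(A2)] $V:\R\to(-\infty,+\infty]$ is convex, lower semicontinuous, finite on a non-trivial interval, and tends to $+\infty$ at $\pm\infty$.
\end{itemize}
\end{assump}

The functional $\Sigma$ then has a unique minimizer $\mu_V$. Its support is a compact interval, whose length we denote by $2R$.

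When $V''\ge2\lambda>0$, displacement convexity gives convergence to $\mu_V$ at rate $\lambda$. This goes back to Carrillo, McCann and Villani \cite{CMV} for regular interactions; see \cite{LP09,CFP,LLX} for log gases and \cite{CHSV} for Riesz gases in a quadratic well. When $V$ is merely convex, the rate has to come from the repulsion. Mustapha \cite[Theorems 1.5 and 1.7]{Mus} used this idea to obtain, under additional regularity and growth assumptions, the rate $t^{-1/\eta}$, which is $t^{-1/2}$ for log gases.

Two particles of the gas at equilibrium interact with stiffness at least $(2R)^{-\eta}$. This suggests asking whether the size of the gas alone forces an exponential rate and, if so, which convex well is the slowest. We answer both questions.

Let
\[
Lu(x)=-(W*u)''(x)=p.v.\int\frac{u(x)-u(y)}{|x-y|^{\eta}}\,dy,
\]
a multiple of $(-\Delta)^su$. For a compact interval $I$ and $\varphi\in C(I)$, let $G_I\varphi$ be the continuous function which vanishes outside $I$ and solves $LG_I\varphi=\varphi$ in its interior. For a probability measure $\mu$ with support $I$, define
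\begin{equation}\label{eq:gap}
\lambda(\mu)=\inf_{0\ne\varphi\in C(I)}\frac{\int\varphi^2\,d\mu}{\int_I\varphi\,G_I\varphi\,dx}.
\end{equation}
A small displacement $\theta$ of a stationary density $\mu$ formally obeys $\partial_t\theta=-L(\mu\theta)$, and $\lambda(\mu)$ is the spectral gap of this linear equation. The two model measures are
\begin{equation}\label{eq:models}
\sigma(dx)=\frac{(1-x^2)_+^s}{N_s}\,dx,\qquad \nu(dx)=\frac{\kappa}{1+x}\,\sigma(dx),\qquad\kappa=\frac{2s}{2s+1},
\end{equation}
where $N_s=\int_{-1}^1(1-x^2)^sdx$. Both have mass one. Up to an affine change of variable, $\sigma$ is the equilibrium in a quadratic well, and $\nu$ is the equilibrium of a gas pressed against a wall by a constant force:
\[
V_{\rm wall}(x)=x\ \text{ for }x\ge0,\qquad V_{\rm wall}(x)=+\infty\ \text{ for }x<0.
\]
Set
\[
\lambda_-=\lambda(\nu),\qquad\lambda_+=\frac{\pi}{N_s\sin\pi s}.
\]

\begin{thm}\label{thm:gap}
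Under Assumptions \ref{assumpA},
\[
0<\lambda_-\le R^\eta\lambda(\mu_V)\le\lambda_+.
\]
The value $\lambda_-$ is attained if and only if $\mu_V$ is an affine image of $\nu$, as for $V_{\rm wall}$. The value $\lambda_+$ is attained if and only if $\mu_V$ is an affine image of $\sigma$, as for quadratic $V$.
\end{thm}

Our main result is that the lower bound governs the nonlinear equation, uniformly in $V$ and with no loss in the exponent. Solutions are defined in Section \ref{sec:prelim}.

\begin{thm}\label{thm:main}
There is a constant $C$ depending only on $s$ with the following property. Under Assumptions \ref{assumpA}, let $(\mu_t)_{t\ge0}$ be a solution of \eqref{eq:flow} with $\mu_0$ compactly supported, and let $d=W_\infty(\mu_0,\mu_V)$. Then
\begin{equation}\label{eq:main}
W_\infty(\mu_t,\mu_V)\le C\,d\,e^{Cd/R}\,e^{-\lambda_-t/R^\eta},\quad\forall t\ge0.
\end{equation}
\end{thm}

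We also relate the rate of an individual potential to its spectral gap, which shows that \eqref{eq:main} is sharp.

\begin{thm}\label{thm:exact}
Suppose that Assumptions \ref{assumpA} hold.
\begin{enumerate}[(i)]
\item Every solution with compactly supported initial data satisfies
\[
\limsup_{t\to\infty}\frac1t\log W_\infty(\mu_t,\mu_V)\le-\lambda(\mu_V).
\]
\item If $V$ is $C^2$ in the interior of $\supp\mu_V$, there is such a solution for which
\[
\lim_{t\to\infty}\frac1t\log W_p(\mu_t,\mu_V)=-\lambda(\mu_V),\quad\forall p\in[1,\infty].
\]
\end{enumerate}
In particular, the rate in \eqref{eq:main} is attained for $V_{\rm wall}$. The constant $\lambda_-$ cannot be increased even if $V$ is required to be a convex polynomial.
\end{thm}

\begin{rmk}\
\begin{enumerate}[(i)]
\item Neither symmetry nor a fixed center of mass is assumed. A factor exponential in $d$ is unavoidable in \eqref{eq:main}, since for $V=|x|$ the center of mass moves at speed at most $\frac12$. Under the growth assumption of \cite{Mus}, Corollary \ref{coro:M2} gives exponential convergence for all data with a finite second moment.
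\item Theorem \ref{thm:gap} is a counterpart of the diameter bounds of Payne and Weinberger \cite{PW} and Lavine \cite{Lav}. In Lavine's theorem the extremal well is a flat box, whereas here it is one-sided. Writing a cone of densities as mixtures of Green functions in order to bound an eigenvalue is a classical device for vibrating strings, see Banks \cite{Banks}.
\item Exponential rates for degenerately convex wells are known for regular interactions in the presence of diffusion \cite{CMV,BGG}, with constants depending on $V$. Our proof uses the order structure of the line in place of an HWI inequality. Comparison principles for such equations are known \cite{BKM,BDLL}. The new ingredient is a family of barriers, made of the equilibria of the gas under a slowly released force.
\end{enumerate}
\end{rmk}

\subsection{Application to log gases}
For $s=\frac12$, equation \eqref{eq:flow} is the free Fokker--Planck equation, $\sigma$ is the semicircle law, and $\nu$ is an affine image of the Marchenko--Pastur law with parameter one. If $\supp\mu_V=[-R,R]$, then $\lambda(\mu_V)$ is the best constant $\lambda$ in the free Poincar\'e inequality
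\begin{equation}\label{eq:poincare}
\frac{\lambda}{2\pi^2}\iint_{[-R,R]^2}\left(\frac{f(x)-f(y)}{x-y}\right)^2\frac{(R^2-xy)\,dx\,dy}{\sqrt{R^2-x^2}\sqrt{R^2-y^2}}\le\int f'^2\,d\mu_V,\qquad f\in C^1.
\end{equation}
Ledoux and Popescu \cite{LP09,LP13} introduced this inequality and proved it when $V-\lambda x^2$ is convex. The elementary bound $\lambda\le2/R^2$ is also found in \cite{LP13}. The following theorem gives the sharp constants under plain convexity.

\begin{thm}\label{thm:log}
Let $s=\frac12$. Then $\lambda_+=2$, and $\lambda_-=0.8375\ldots$ is the smallest positive root of
\[
J_{-\lambda}(\lambda)=0,
\]
where $J$ is the Bessel function of the first kind. If $V$ satisfies (A2) and is even, then
\[
R^2\lambda(\mu_V)\ge4z_0=1.275\ldots,
\]
where $z_0$ is the smallest positive root of $J_{-z-1/2}(z)=J_{-z+1/2}(z)$. Equality holds if and only if $\mu_V$ is an arcsine law, as for a flat box.
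\end{thm}

Thus the length of the support determines the gap of a log gas in a convex well up to a factor $2.39$. Diez \cite{Diez} recently proved a Kannan--Lov\'asz--Simonovits bound, in any number of variables, for the Poincar\'e inequality of Voiculescu and Biane. That inequality bounds a variance by the free difference quotient and is different from \eqref{eq:poincare}.

\subsection{Non-convex potentials}
The main theme of \cite{Mus} is that repulsion can make up for some concavity of $V$. For the linearized equation we determine exactly how much. Put
\[
\nu_q=(1+q)\nu-q\sigma,\qquad0\le q\le q_*=\frac{s}{s+1}.
\]

\begin{thm}\label{thm:nonconvex}
Assume (A1). Let $\mu$ be an atomless probability measure with support $[-R,R]$. Suppose that on this interval $\frac12V+W*\mu$ is almost everywhere constant and $V+\frac\beta2x^2$ is convex, where $\beta\ge0$. If $q=\beta R^\eta/(2\lambda_+)<q_*$, then
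\[
R^\eta\lambda(\mu)\ge\lambda(\nu_q)>0,
\]
with equality if and only if $\mu$ is an affine image of $\nu_q$. The measure $\nu_{q_*}$ satisfies the same hypotheses with $q=q_*$, and $\lambda(\nu_{q_*})=0$.
\end{thm}

For log gases the condition reads $\beta R^2<\frac43$. On the circle, where there is no edge, Popescu \cite[Theorem 4]{Pop} obtained a free Poincar\'e inequality for semiconvex potentials from a pointwise bound on the density.

Section \ref{sec:prelim} collects the background. Theorems \ref{thm:gap} and \ref{thm:nonconvex} are proved in Section \ref{sec:gap}, Theorems \ref{thm:main} and \ref{thm:exact} in Section \ref{sec:main}, and Theorem \ref{thm:log} in Section \ref{sec:log}. Two technical lemmas are proved in the appendices.

\section{Preliminaries and notations}\label{sec:prelim}
We use the same letter for a measure and its density. Equations and inequalities involving $L$ are meant in the sense of distributions.

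\subsection{Equilibrium measures}
We use the following classical facts, see \cite{Lan,ST}. They rely only on $W$ being lower semicontinuous, locally integrable, sublinear at infinity and strictly conditionally positive definite. Let $B$ be a compact interval such that $V$ is finite on a non-trivial subinterval. Let $g$ be Lipschitz on $B$, with primitive $f$. Then $\Sigma(\rho)-\int f\,d\rho$ has a unique minimizer $\rho_g$ among probability measures on $B$. For some constant $c_g$, the function $\Phi_g=\frac12V-f+W*\rho_g$ satisfies
\begin{equation}\label{eq:frostman}
\Phi_g\le c_g\ \text{ on }\supp\rho_g,\qquad\Phi_g\ge c_g\ \text{ Lebesgue-a.e. on }B.
\end{equation}
The same holds for $B=\R$ and $g=0$, and the minimizer $\mu_V$ has compact support. Conversely, a compactly supported probability measure $\mu$ of finite energy equals $\mu_V$ if $\frac12V+W*\mu$ attains its minimum at every point of $\supp\mu$.

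\begin{lem}\label{lem:structure}
If $\Lip(g)<|B|^{-\eta}$, then $\rho_g$ is atomless and its support is an interval $I_g=[a_g,b_g]$. After modification on a null set, $\Phi_g$ is non-increasing to the left of $b_g$ and non-decreasing to the right of $a_g$. In particular,
\begin{equation}\label{eq:EL}
L\rho_g=\tfrac12V''-g'\quad\text{in }(a_g,b_g).
\end{equation}
\end{lem}

The proof is in Appendix \ref{app:structure}. With $g=0$ and $B$ large, the lemma applies to $\mu_V$.

\subsection{Solutions}
We identify a probability measure with its quantile function $X:(0,1)\to\R$, and write $X_V$ for that of $\mu_V$. The distance $W_p$ becomes the $L^p$ distance, and $\Sigma=\mathcal V+\mathcal W$ with
\[
\mathcal V(X)=\frac12\int_0^1V(X(p))\,dp,\qquad\mathcal W(X)=\iint_{p>p'}W(X(p)-X(p'))\,dp\,dp'.
\]
Set $\Sigma=+\infty$ on functions that are not non-decreasing. As $W$ is convex on $[0,\infty)$, the functional $\Sigma$ is convex and lower semicontinuous on $L^2(0,1)$. The closure of its domain consists of the measures with finite second moment carried by the closure of $\{V<\infty\}$. By \cite{Bre}, each such $X_0$ starts a unique curve $X\in C([0,\infty),L^2)$, locally Lipschitz on $(0,\infty)$, with
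\[
-\dot X_t\in\partial\Sigma(X_t)\quad\text{for a.e. }t.
\]
The $L^2$ distance between two such curves is non-increasing. These curves are the Wasserstein gradient flows of \cite{AGS}, and we call them the \emph{solutions} of \eqref{eq:flow}.

The next lemma is the contraction property of a nonlinear Dirichlet form, compare \cite{CG}.

\begin{lem}\label{lem:lattice}
Let $\Sigma(X),\Sigma(Y)<\infty$, $d\ge0$, $Z=(X-Y-d)_+$ and $\epsilon\in[0,1]$. Then $X-\epsilon Z$ and $Y+\epsilon Z$ are non-decreasing, and
\[
\mathcal F(X-\epsilon Z)+\mathcal F(Y+\epsilon Z)\le\mathcal F(X)+\mathcal F(Y),\qquad\mathcal F\in\{\mathcal V,\mathcal W,\Sigma\}.
\]
\end{lem}
\begin{proof}
Let $\Delta X,\Delta Y\ge0$ be the increments between two points $p'<p$. Then $\Delta Z=\vartheta(\Delta X-\Delta Y)$ for some $\vartheta\in[0,1]$. The increments of the two new functions therefore lie between $\Delta X$ and $\Delta Y$ and have the same sum. Convexity of $W$ on $[0,\infty)$ gives the claim for $\mathcal W$. Likewise, the new values at $p$ lie between $X(p)$ and $Y(p)$ and have the same sum, which gives the claim for $\mathcal V$.
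\end{proof}

For a solution and $Z_t=(X_t-X_V-d)_+$, we obtain
\[
\frac12\frac d{dt}\|Z_t\|_2^2=\ps{\dot X_t}{Z_t}\le\Sigma(X_t-Z_t)-\Sigma(X_t)\le\Sigma(X_V)-\Sigma(X_V+Z_t)\le0.
\]
Together with the reflected estimate, this yields
\begin{equation}\label{eq:contraction}
W_\infty(\mu_t,\mu_V)\le W_\infty(\mu_0,\mu_V),\quad\forall t\ge0.
\end{equation}

\subsection{The Green operator}
We shall use the following \emph{maximum principle}: if $v\in C_c(\R)$ satisfies $Lv\le0$ in a bounded open interval and $v\le0$ outside it, then $v\le0$. Otherwise a fine mollification of $v$ would attain a positive maximum well inside the interval, and $L$ of this mollification would be positive there.

Let $p_n$ be the orthonormal (Gegenbauer) polynomials of $\sigma$. We have $L=\frac{\pi}{\Gamma(\eta)\sin\pi s}(-\Delta)^s$, and it is known \cite{ABBM} that
\begin{equation}\label{eq:gegenbauer}
L(\sigma p_n)=\frac{\lambda_+}{k_n}\,p_n\ \text{ in }(-1,1),\qquad k_n=\frac{n!\,\Gamma(\eta)}{\Gamma(n+\eta)}.
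\end{equation}
Note that $k_0=1$, $k_1=1/\eta$, and $k_n$ decreases like $n^{-2s}$. The Green function of $(-\Delta)^s$ on $(-1,1)$ is \cite{BGR,Buc}
\[
\frac{|x-y|^{2s-1}}{4^s\Gamma(s)^2}\int_0^{(1-x^2)(1-y^2)/(x-y)^2}\frac{z^{s-1}}{\sqrt{1+z}}\,dz.
\]
After rescaling the variable $z$, this reads
\begin{equation}\label{eq:K}
G_{[-1,1]}\varphi=\frac{\sigma\,K\varphi}{\lambda_+},\qquad K\varphi(x)=\int k(x,y)\varphi(y)\,\sigma(dy),
\end{equation}
where
\begin{equation}\label{eq:kernel}
k(x,y)=\kappa s\int_0^1\frac{z^{s-1}\,dz}{\sqrt{(x-y)^2+z(1-x^2)(1-y^2)}}.
\end{equation}
The kernel $k$ is symmetric and lower semicontinuous on $[-1,1]^2$, and it is finite and continuous off the diagonal. Since $(x-y)^2+(1-x^2)(1-y^2)=(1-xy)^2$, we have
\begin{equation}\label{eq:key}
k(x,y)\ge\frac{\kappa}{1-xy}\ge\frac\kappa2,\qquad k(x,\pm1)=\frac{\kappa}{1\mp x}.
\end{equation}

By \eqref{eq:gegenbauer}, $Kp_n=k_np_n$ in $(-1,1)$. In particular $k(x,\cdot)\sigma$ is a probability measure, and this is also true for $x=\pm1$. By Scheff\'e's lemma, $Kp_n=k_np_n$ holds at the endpoints too. Hence $K$ is a Markov operator on $C[-1,1]$, a bijection on polynomials, and a compact positive definite operator on $L^2(\sigma)$. If $T$ is the increasing affine map of $[-1,1]$ onto an interval $I$ of length $2r$, then
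\begin{equation}\label{eq:scaleG}
(G_I\varphi)\circ T=\frac{r^{2s}}{\lambda_+}\,\sigma\,K[\varphi\circ T].
\end{equation}
So $G_I\varphi$ depends continuously on $I$ and $\varphi$ in the uniform norm, and $\lambda(T\#\mu)=r^{-\eta}\lambda(\mu)$.

Finally, if $\supp\mu_V=[c-R,c+R]$, the curve $(X_{R^\eta t}-c)/R$ is a solution for the potential $R^{\eta-2}V(c+Rx)$. We may therefore assume in the proofs that $\supp\mu_V=[-1,1]$.

\section{Proof of Theorems \ref{thm:gap} and \ref{thm:nonconvex}}\label{sec:gap}
We first write the equilibrium as a mixture of the measures $k(\cdot,y)\sigma$. This is a Riesz--Martin representation; we prove it directly because we need to identify the mixing measure. For a measure $m$ on $[-1,1]$, put $Km(x)=\int k(x,y)\,m(dy)$.

\begin{lem}\label{lem:rep}
Let $\mu$ be an atomless probability measure on $[-1,1]$ with $L\mu\ge-q\lambda_+$ in $(-1,1)$, where $q\ge0$. There is a unique probability measure $m$ on $[-1,1]$ such that
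\begin{equation}\label{eq:moments}
(1+q)\int P\,dm=\int K^{-1}P\,d(\mu+q\sigma)\quad\text{for all polynomials }P.
\end{equation}
We have $\mu=h\sigma$ with $h=(1+q)Km-q$, and
\begin{equation}\label{eq:interior}
m=\frac{\sigma\,(L\mu+q\lambda_+)}{(1+q)\lambda_+}\quad\text{in }(-1,1).
\end{equation}
Moreover,
\begin{equation}\label{eq:density}
h(x)\ge\frac{(1+q)\kappa}{1-\bar yx}-q,\qquad\text{where }\ \bar y=\int y\,dm=\frac{\eta}{1+q}\int x\,d\mu.
\end{equation}
\end{lem}
\begin{proof}
Let $P$ be a polynomial which is non-negative on $[-1,1]$. We claim that
\begin{equation}\label{eq:global}
L(\sigma P)\le\lambda_+(K^{-1}P)\,1_{(-1,1)}\quad\text{on }\R.
\end{equation}
In $(-1,1)$ this is \eqref{eq:gegenbauer}, and outside $[-1,1]$ it follows from $\sigma P\ge0$. If $\phi_\epsilon$ is a test function cut off at scale $\epsilon$ near $\pm1$, then $|L\phi_\epsilon(x)|\le C\epsilon(\epsilon+|x\mp1|)^{-\eta}$, so that $\int\sigma P\,L\phi_\epsilon\,dx=O(\epsilon^{1-s})$. The endpoints therefore do not contribute, and \eqref{eq:global} holds.

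For $r<1$, let $\psi_r\ge0$ be a mollification of $(\sigma P)(\cdot/r)$ at scale $(1-r)/2$. It belongs to $C_c^\infty(-1,1)$, so $\int L\psi_r\,d(\mu+q\sigma)\ge0$. By \eqref{eq:global}, the functions $L\psi_r$ lie below uniformly bounded functions which converge to $\lambda_+K^{-1}P$ on $(-1,1)$ as $r\to1$. Since $\mu$ does not charge $\pm1$, the right-hand side of \eqref{eq:moments} is non-negative. The theorems of Weierstrass and Riesz now give $m$.

Applying \eqref{eq:moments} to $KP$ and using Fubini's theorem, we find $\mu+q\sigma=(1+q)(Km)\sigma$. For $\phi\in C_c^\infty(-1,1)$, the maximum principle gives $G_{[-1,1]}L\phi=\phi$, that is, $KL\phi=\lambda_+\phi/\sigma$. Integrating this against $m$ proves \eqref{eq:interior}. Finally, \eqref{eq:density} follows from \eqref{eq:key}, Jensen's inequality, and \eqref{eq:moments} with $P(x)=x$.
\end{proof}

For a bounded measurable $w\ge0$ on $[-1,1]$, define
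\[
\Lambda(w)=\|K^{1/2}wK^{1/2}\|=\|\sqrt w\,K\sqrt w\|,
\]
where the norms are operator norms on $L^2(\sigma)$. The first expression shows that $\Lambda$ is convex, non-decreasing and invariant under $x\mapsto-x$, and that $\Lambda(w)\ge\int w\,d\sigma$. As $K^{1/2}$ is compact, $\Lambda$ is continuous under bounded a.e.\ convergence. The second expression and \eqref{eq:K} show that
\begin{equation}\label{eq:lambdaLambda}
\lambda(h\sigma)=\frac{\lambda_+}{\Lambda(1/h)}\qquad\text{if }\inf h>0,
\end{equation}
because continuous functions are dense in $L^2(h\sigma)$. The following Perron--Frobenius lemma is proved in Appendix \ref{app:perron}.

\begin{lem}\label{lem:perron}
Let $w\ge0$ be bounded and not a.e.\ zero. There is $\varphi\ge0$ in $L^2(\sigma)$, even if $w$ is even, with
\begin{equation}\label{eq:perron}
wK\varphi=\Lambda(w)\varphi,\qquad\int\varphi\,d\sigma=1,\qquad K\varphi\ge\frac\kappa2.
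\end{equation}
If $\tilde w\ge w$ and $\Lambda(\tilde w)=\Lambda(w)$, then $\tilde w=w$ a.e. If $w\in C^\infty[-1,1]$, then $\varphi\in C^1[-1,1]$. For the weights $w=(1-yx)/\kappa$ with $|y|\le1$, the norm $\|\varphi\|_{C^1}$ is bounded in terms of $s$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:nonconvex}]
After rescaling to $R=1$ we have $L\mu\ge-q\lambda_+$, so Lemma \ref{lem:rep} applies. The condition $q<q_*$ is equivalent to $(1+q)\kappa>2q$. Hence
\[
w_y(x)=\frac{1-yx}{(1+q)\kappa-q(1-yx)}
\]
is bounded on $[-1,1]^2$ and convex in $y$. By \eqref{eq:density},
\[
\frac1h\le w_{\bar y}\le\frac{1+\bar y}2\,w_1+\frac{1-\bar y}2\,w_{-1}.
\]
The weights $w_{\pm1}$ are mirror images of each other, and $\nu_q=\sigma/w_{-1}$. Therefore
\[
\Lambda(1/h)\le\Lambda(w_{\bar y})\le\Lambda(w_{-1})<\infty,
\]
which is the desired inequality by \eqref{eq:lambdaLambda}.

In case of equality, Lemma \ref{lem:perron} gives $h=1/w_{\bar y}$ a.e. The condition $\int h\,d\sigma=1$ then becomes $\kappa\int(1-\bar y^2x^2)^{-1}d\sigma=1$. The left-hand side is strictly increasing in $|\bar y|$ and equals one at $|\bar y|=1$. So $\mu$ is $\nu_q$ or its mirror image.

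The measure $\nu$ equals $(K\delta_{-1})\sigma$. Thus $\int L\phi\,d\nu=KL\phi(-1)=0$ for $\phi\in C_c^\infty(-1,1)$, and $L\nu_q=-q\lambda_+$ in $(-1,1)$. It follows that $\nu_q$ satisfies the hypotheses with a quadratic polynomial $V$, for all $q\le q_*$. At the threshold,
\[
\nu_{q_*}=q_*\frac{1-x}{1+x}\,\sigma.
\]
Take $\varphi=(1-(1-x)/\epsilon)_+$ in \eqref{eq:gap}. The numerator is $O(\epsilon^{2+s})$. By \eqref{eq:key}, the denominator is at least $c\epsilon^{-1}(\int\varphi\,d\sigma)^2\ge c'\epsilon^{1+2s}$. The quotient is $O(\epsilon^{1-s})$, so $\lambda(\nu_{q_*})=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
By Lemma \ref{lem:structure}, the lower bound and its equality case are the case $q=0$ of Theorem \ref{thm:nonconvex}. The test function $\varphi=1$ gives $\lambda(\mu_V)\le\lambda_+$ when $R=1$. If equality holds, $\sqrt h$ is an eigenvector of $h^{-1/2}Kh^{-1/2}$ with eigenvalue one, which forces $h=1$. Conversely, $\Lambda(1)=1$.

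For $V_{\rm wall}$, formulas \eqref{eq:EL} and \eqref{eq:interior} show that the mixing measure $m$ of the rescaled equilibrium is carried by $\{-1,1\}$. If $m(\{1\})>0$, the density is at least $c(b-x)^{s-1}$ near the right endpoint $b$. Then $(W*\mu_V)'(x)\to-\infty$ as $x\downarrow b$, which contradicts the monotonicity in Lemma \ref{lem:structure}. Hence $m=\delta_{-1}$, and $\mu_V$ is an affine image of $\nu$. Quadratic potentials are the case $n=0$ of the next lemma.
\end{proof}

\begin{lem}\label{lem:poly}
There are convex polynomials $V_n$ of degree $2n+2$ with $\supp\mu_{V_n}=[-1,1]$, $\mu_{V_0}=\sigma$ and $\lambda(\mu_{V_n})\to\lambda_-$.
\end{lem}
\begin{proof}
Let $P_n$ be the multiple of $(1-x)^{2n}$ with $\int P_n\,d\sigma=1$, and let $\mu^n=(KP_n)\sigma$. Since $L\mu^n=\lambda_+P_n$ in $(-1,1)$, the function $-2W*\mu^n$ agrees there with a polynomial $V_n$ such that $V_n''=2\lambda_+P_n$. By \eqref{eq:global}, $\frac12V_n+W*\mu^n$ is convex on $\R$. It vanishes on $[-1,1]$, so $\mu^n=\mu_{V_n}$. As $P_n\sigma\to\delta_{-1}$, we have $\mu^n\to\nu$ weakly. The infimum \eqref{eq:gap} is upper semicontinuous in $\mu$, so $\limsup\lambda(\mu^n)\le\lambda_-$. The opposite bound was proved above.
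\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:exact}}\label{sec:main}
The idea is to push the gas to the right with an extra force $g\ge0$. Under \eqref{eq:flow}, the resulting equilibrium $\rho_g$ has velocity $-g$. If the force is released so slowly that the quantiles of $\rho_g$ recede with speed at most $g$, we obtain a barrier. The speed of the quantiles is controlled by \eqref{eq:density}, which requires no regularity of $V$.

Throughout, $\supp\mu_V=[-1,1]$, $B=[-2,2]$, and $C$ denotes constants depending only on $s$.

\subsection{Response to a small force}
A Lipschitz function $g\ge0$ on $B$ is called \emph{admissible} if
\[
\|g\|:=\sup g+\Lip(g)\le\epsilon_0.
\]
Here $\epsilon_0<4^{-3}$ depends only on $s$ and satisfies $8\epsilon_0/\lambda_+\le\kappa/4$. Let $F_g$ and $Y_g$ be the distribution and quantile functions of $\rho_g$, so that $Y_0=X_V$. Let $2R_g\le4$ be the length of $I_g$, and let $T_g$ be the increasing affine map of $[-1,1]$ onto $I_g$.

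By \eqref{eq:EL}, Lemma \ref{lem:rep} applies to $T_g^{-1}\#\rho_g$ with $q=8\|g\|/\lambda_+$. Denote the resulting objects by $m_g$, $h_g$ and $\bar y_g$. From \eqref{eq:density},
\begin{equation}\label{eq:hg}
h_g\ge\frac\kappa4,\qquad\frac1{h_g(x)}\le\frac{1-\bar y_gx}{\kappa}+C\|g\|.
\end{equation}

\begin{lem}\label{lem:response}
Let $g\le\tilde g$ be admissible. Then $Y_g\le Y_{\tilde g}$, and $u=F_g-F_{\tilde g}$ satisfies
\begin{equation}\label{eq:sandwich}
G_{I_g\cap I_{\tilde g}}(\tilde g-g)\le u\le G_{[a_g,b_{\tilde g}]}(\tilde g-g),
\end{equation}
where the first term is zero if the intersection has empty interior. Moreover,
\begin{equation}\label{eq:edges}
(a_{\tilde g}-a_g)+(b_{\tilde g}-b_g)+W_1(\rho_g,\rho_{\tilde g})\le C\sup(\tilde g-g).
\end{equation}
\end{lem}
\begin{proof}
Replace the pair $(Y_g,Y_{\tilde g})$ by its minimum and maximum. By Lemma \ref{lem:lattice}, the sum of the two values of $\Sigma$ does not increase. The sum $\int f(Y_g)+\int\tilde f(Y_{\tilde g})$ does not decrease, because $\tilde f-f$ is non-decreasing. Uniqueness of the minimizers gives $Y_g\le Y_{\tilde g}$.

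Thus $u$ is continuous, non-negative and supported in $[a_g,b_{\tilde g}]$. In the interior of this interval $V$ is finite, and
\[
(\Phi_g-\Phi_{\tilde g})'=\tilde g-g-Lu.
\]
By Lemma \ref{lem:structure}, the left-hand side is non-negative there, and it vanishes in the interior of $I_g\cap I_{\tilde g}$. The maximum principle gives \eqref{eq:sandwich}.

Let $\delta=\sup(\tilde g-g)$. By \eqref{eq:scaleG}, we have $u(x)\le C\delta(x-a_g)^s(b_{\tilde g}-x)^s$, which bounds $W_1=\int u\,dx$. For $\ell=a_{\tilde g}-a_g$, the bounds $h_g\ge\kappa/4$ and $R_g\le2$ give
\[
C^{-1}\ell^{1+s}\le F_g(a_{\tilde g})=u(a_{\tilde g})\le C\delta\ell^s.
\]
Hence $\ell\le C\delta$. The right endpoint is treated in the same way, using $u(b_g)=1-F_{\tilde g}(b_g)$.
\end{proof}

We apply \eqref{eq:edges} to the pair $(0,g)$ and decrease $\epsilon_0$ so that $I_g\subset[-\frac32,\frac32]$ and $R_g\ge\frac12$. With the formula for $\bar y$ in \eqref{eq:density} and with \eqref{eq:moments}, we get
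\begin{equation}\label{eq:close}
\sup_{|x|\le1}|T_gx-x|+|\bar y_g-\bar y_0|\le C\|g\|,\qquad m_g\to m_0\ \text{ weakly as }\|g\|\to0.
\end{equation}

Now let $(g_\tau)_{0\le\tau\le1}$ be a family of admissible forces, of class $C^1$ in $C(B)$, with $\dot g_\tau=\partial_\tau g_\tau\ge0$. We abbreviate the index $g_\tau$ to $\tau$, and define $v_\tau$ in the interior of $I_\tau$ by
\begin{equation}\label{eq:v}
v_\tau\circ T_\tau=\frac{R_\tau^\eta}{\lambda_+}\,\frac{K[\dot g_\tau\circ T_\tau]}{h_\tau}.
\end{equation}

\begin{lem}\label{lem:speed}
For each $p$, the map $\tau\mapsto Y_\tau(p)$ is non-decreasing and Lipschitz, with constant at most $C\sup_{\tau,x}\dot g_\tau(x)$. Wherever it is differentiable,
\[
\partial_\tau Y_\tau(p)\le v_\tau(Y_\tau(p)).
\]
Equality holds if $h_\tau$ is finite and continuous at $T_\tau^{-1}Y_\tau(p)$.
\end{lem}
\begin{proof}
By \eqref{eq:sandwich}, $F_\tau$ is continuous in $\tau$ for the uniform norm. It is strictly increasing on $I_\tau$, so $Y_\tau(p)$ is continuous in $\tau$. For $\tau'>\tau$, put $x=Y_\tau(p)$ and $x'=Y_{\tau'}(p)\ge x$. Then
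\[
\int_x^{x'}\rho_\tau(y)\,dy=(F_\tau-F_{\tau'})(x').
\]
By Lemma \ref{lem:response}, the right-hand side equals $(\tau'-\tau)(G_{I_\tau}\dot g_\tau(x)+o(1))$ as $\tau'\downarrow\tau$. The version of the density given by $h_\tau$ is lower semicontinuous. Hence the upper right derivative of $Y_\tau(p)$ is at most $G_{I_\tau}\dot g_\tau(x)/\rho_\tau(x)$, which is $v_\tau(x)$ by \eqref{eq:scaleG}. At a point of continuity of the density, the right derivative exists and has this value. Finally, $v_\tau\le C\sup\dot g_\tau$ by \eqref{eq:hg}, and a continuous non-decreasing function with bounded upper right derivative is Lipschitz.
\end{proof}

\subsection{Barriers}
\begin{lem}\label{lem:comparison}
Let $X_t$ be a solution with $X_0$ bounded. Let $\gamma_t$ be admissible forces and $d_t\ge0$ be numbers such that $\bar Y_t=Y_{\gamma_t}+d_t$ is Lipschitz in $L^2$ on a time interval $[0,t_1]$.
\begin{enumerate}[(i)]
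\item If $X_0\le\bar Y_0$ and $\partial_t\bar Y_t\ge-\gamma_t(Y_{\gamma_t})$, then $X_t\le\bar Y_t$ on $[0,t_1]$.
\item If $d_t\equiv0$, $X_0\ge\bar Y_0$ and $\partial_t\bar Y_t\le-\gamma_t(Y_{\gamma_t})$, then $X_t\ge\bar Y_t$ on $[0,t_1]$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $g$ be admissible and $X$ be bounded and non-decreasing. For small $\epsilon>0$, the function $Y_g+\epsilon(X-Y_g)$ takes values in $B$. Minimality of $Y_g$ and convexity of $\Sigma$ give, as $\epsilon\to0$,
\begin{equation}\label{eq:subgradient}
\Sigma(X)\ge\Sigma(Y_g)+\ps{g(Y_g)}{X-Y_g}.
\end{equation}
Write $Y=Y_{\gamma_t}$ and $Z=(X_t-\bar Y_t)_+$, which is bounded by \eqref{eq:contraction}. By Lemma \ref{lem:lattice} and \eqref{eq:subgradient},
\[
\ps{\dot X_t}{Z}\le\Sigma(X_t-Z)-\Sigma(X_t)\le\Sigma(Y)-\Sigma(Y+Z)\le-\ps{\gamma_t(Y)}{Z}.
\]
In case (i), it follows that $\frac12\frac d{dt}\|Z\|_2^2=\ps{\dot X_t-\partial_t\bar Y_t}{Z}\le0$. In case (ii), take $Z=(Y-X_t)_+$ and use in the same way
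\[
-\ps{\dot X_t}{Z}\le\Sigma(X_t+Z)-\Sigma(X_t)\le\Sigma(Y)-\Sigma(Y-Z)\le\ps{\gamma_t(Y)}{Z}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:barrier}
Let $w\in C^\infty[-1,1]$ be non-negative and non-zero, let $\varphi$ be as in Lemma \ref{lem:perron}, and put $\lambda=\lambda_+/\Lambda(w)$. Suppose that, for some $A\ge0$ and $\epsilon_1>0$,
\begin{equation}\label{eq:H}
\frac1{h_g}\le w+A\|g\|\quad\text{in }(-1,1),\text{ for all admissible }g\text{ with }\|g\|\le\epsilon_1.
\end{equation}
Then every solution with $d=\|X_0-X_V\|_\infty<\infty$ satisfies
\[
X_t\le X_V+M\,d\,e^{Md}\,e^{-\lambda t},\quad\forall t\ge0.
\]
The constant $M$ depends only on $s$, $A$, $\epsilon_1$, and upper bounds for $\|\varphi\|_{C^1}$, $\lambda$ and $1/\lambda$.
\end{prop}
\begin{proof}
The value of $M$ may change from line to line. Note that $w\le M$ by \eqref{eq:perron}. Extend $\varphi$ continuously to $B$ by constants. For $\delta>0$, set
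\[
g_\tau=\delta\left[(2\tau-\tau^2)\varphi+\frac\kappa4\tau^2\right],\qquad0\le\tau\le1.
\]
The terms of order $\tau^2$ will absorb the nonlinear errors, even where $\varphi$ vanishes. We have $\|g_\tau\|\le M\delta\tau$ and $\dot g_\tau=\delta[(2-2\tau)\varphi+\kappa\tau/2]\ge0$. For small $\delta$, we can insert \eqref{eq:close} and \eqref{eq:H} in \eqref{eq:v}. Using then $\kappa/2\le K\varphi$ and $wK\varphi=\Lambda(w)\varphi$, we find
\begin{align*}
v_\tau(T_\tau x)&\le\frac{\delta}{\lambda_+}\,w(x)\left[(2-2\tau)K\varphi(x)+\frac{\kappa\tau}2\right]+M\delta^2\tau\\
&\le\frac\delta\lambda(2-\tau)\varphi(x)+M\delta^2\tau.
\end{align*}
By \eqref{eq:close}, replacing $\varphi(x)$ with $\varphi(T_\tau x)$ only changes $M$. Lemma \ref{lem:speed} now gives
\begin{equation}\label{eq:super}
\lambda\tau\,\partial_\tau Y_\tau\le\delta(2\tau-\tau^2)\varphi(Y_\tau)+M\delta^2\tau^2\le g_\tau(Y_\tau)-\frac{\kappa\delta}{8}\tau^2
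\end{equation}
for all $\delta\le\delta_0$, where $\delta_0>0$ has the same dependence as $M$. Define
\[
\bar Y_t=Y_\tau+\frac{\kappa\delta}{16\lambda}\tau^2,\qquad\tau=e^{-\lambda t}.
\]
By \eqref{eq:super}, $\partial_t\bar Y_t\ge-g_\tau(Y_\tau)$. By Lemma \ref{lem:speed}, $\bar Y_t\le X_V+M\delta\tau$. Lemma \ref{lem:comparison} therefore yields
\begin{equation}\label{eq:implication}
X_0\le Y_1+\frac{\kappa\delta}{16\lambda}\quad\Longrightarrow\quad X_t\le X_V+M\delta e^{-\lambda t},\quad\forall t\ge0.
\end{equation}

If $0<d\le d_0:=\kappa\delta_0/(16\lambda)$, choose $\delta=16\lambda d/\kappa$. Since $X_V\le Y_1$, the proposition follows from \eqref{eq:implication}.

If $d>d_0$, choose $\delta=\delta_0$, so that $g_1\ge\kappa\delta_0/4$. Lemma \ref{lem:comparison} applies to $Y_1+d-\kappa\delta_0t/4$ up to the time $t_0=4d/(\kappa\delta_0)$, and gives $X_{t_0}\le Y_1$. We use \eqref{eq:contraction} before $t_0$ and \eqref{eq:implication} afterwards. As $\delta_0\le Md$, we obtain $X_t\le X_V+Md\,e^{-\lambda(t-t_0)}$ for all $t\ge0$, and $\lambda t_0\le Md$.
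\end{proof}

\subsection{Stability and optimality}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $w=(1-\bar y_0x)/\kappa$. By \eqref{eq:hg} and \eqref{eq:close}, condition \eqref{eq:H} holds with $A=C$ and $\epsilon_1=\epsilon_0$. By convexity and symmetry of $\Lambda$,
\[
\frac1\kappa\le\Lambda(w)\le\Lambda\left(\frac{1+x}\kappa\right)=\frac{\lambda_+}{\lambda_-},
\]
so $\lambda_-\le\lambda\le\lambda_+$. Lemma \ref{lem:perron} gives $\|\varphi\|_{C^1}\le C$. Proposition \ref{prop:barrier} thus bounds $X_t-X_V$ from above by $Cde^{Cd}e^{-\lambda_-t}$. The same statement for $V(-x)$ gives the bound from below, and scaling gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(i) The function $1/h_0=1/Km_0$ is bounded and upper semicontinuous on $[-1,1]$. It is therefore a bounded pointwise limit of polynomials $w>1/h_0$. Along this sequence, $\lambda_+/\Lambda(w)\to\lambda(\mu_V)$ by \eqref{eq:lambdaLambda}. Fix one such $w$. Since $k$ is lower semicontinuous, so is the map $(x,m)\mapsto Km(x)$. By \eqref{eq:close} and compactness, $1/h_g<w$ on $[-1,1]$ whenever $\|g\|$ is small enough. Proposition \ref{prop:barrier}, applied to $V(x)$ and $V(-x)$, proves (i).

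(ii) We first make the following claim. Let $0\le\varphi\in C_c^1(-1,1)$, $g=\epsilon\varphi$ and $r<1$. Then $h_g$ is finite and continuous on $[-r,r]$ for small $\epsilon\ge0$, and converges there uniformly to $h_0$ as $\epsilon\to0$.

To see this, take $\chi\in C_c(-1,1)$ equal to one near $[-r,r]$. By \eqref{eq:EL}, \eqref{eq:interior} and $V\in C^2(-1,1)$, we have $\chi m_g=\psi_g\sigma$, where $\psi_g$ is continuous and converges uniformly to $\psi_0$. So $K(\chi m_g)=K\psi_g$ is continuous and converges uniformly. The same holds for $K((1-\chi)m_g)$ on $[-r,r]$, because $k$ is continuous off the diagonal and $m_g\to m_0$. This proves the claim.

Fix $\lambda>\lambda(\mu_V)$. As $h_0$ is continuous in $(-1,1)$, there is $w\in C_c^\infty(-1,1)$ with $0\le w\le1/h_0$ and $\lambda_1:=\lambda_+/\Lambda(w)<\lambda$. Let $\varphi\in C_c^1(-1,1)$ be its eigenfunction, and put $g_\tau=\delta\tau\varphi$. By the claim, as $\delta\to0$,
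\[
\frac{v_\tau}{\delta}\longrightarrow\frac{K\varphi}{\lambda_+h_0}\ge\frac{\varphi}{\lambda_1},
\]
uniformly in $\tau$ and on $\supp\varphi$. The limit is bounded away from zero on this set. So for small $\delta$ we have $v_\tau\ge\delta\varphi/\lambda$ on $\supp\varphi$. Using the equality case of Lemma \ref{lem:speed} on $\supp\varphi$, and monotonicity elsewhere, we obtain
\begin{equation}\label{eq:sub}
\partial_\tau Y_\tau\ge\frac\delta\lambda\,\varphi(Y_\tau).
\end{equation}
With $\tau=e^{-\lambda t}$, this says $\partial_tY_\tau\le-g_\tau(Y_\tau)$.

Choose $X_0=\min(X_V+1,\sup\{x:V(x)<\infty\})$, which does not depend on $\lambda$. For small $\delta$ we have $X_0\ge Y_1$, so $X_t\ge Y_\tau$ by Lemma \ref{lem:comparison}. By \eqref{eq:sub}, for some $c>0$,
\[
W_1(\mu_t,\mu_V)\ge\int_0^1(Y_\tau-X_V)\,dp\ge\frac\delta\lambda\int_0^\tau\!\!\int\varphi\,d\rho_{\tau'}\,d\tau'\ge c\,e^{-\lambda t}.
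\]
Since $\lambda>\lambda(\mu_V)$ is arbitrary and $W_1\le W_p\le W_\infty$, (ii) follows from (i). The last two assertions follow from (ii), Theorem \ref{thm:gap} and Lemma \ref{lem:poly}.
\end{proof}

Under the growth condition used in \cite[Theorem 1.7]{Mus}, compactness of the initial support can be dropped.

\begin{coro}\label{coro:M2}
In addition to Assumptions \ref{assumpA}, suppose that $V\in C^1(\R)$ and $\frac12xV'(x)\ge ax^2+b$ for some $a>0$ and $b\in\R$. Let $\lambda=\lambda_-/R^\eta$. There is a constant $C_V$ such that every solution satisfies
\[
W_2(\mu_t,\mu_V)\le\big(C_V+W_2(\mu_0,\mu_V)\big)\exp\left(-\frac{a\lambda}{a+\lambda}\,t\right),\quad\forall t\ge0.
\]
\end{coro}
\begin{proof}
Let $Z=(X_t-X_V-d)_+$. As $X_V$ is bounded, we can fix $d$, depending only on $V$ and $s$, such that $\frac12(V'(X_t)-V'(X_V))\ge aZ$ on $\{Z>0\}$. By minimality of $X_V$ and Lemma \ref{lem:lattice} for $\mathcal W$,
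\begin{align*}
-\epsilon\ps{\dot X_t}{Z}&\ge\Sigma(X_t)-\Sigma(X_t-\epsilon Z)+\Sigma(X_V)-\Sigma(X_V+\epsilon Z)\\
&\ge\mathcal V(X_t)-\mathcal V(X_t-\epsilon Z)+\mathcal V(X_V)-\mathcal V(X_V+\epsilon Z).
\end{align*}
The last line has a non-negative integrand. Dividing by $\epsilon$ and using Fatou's lemma, we get $\ps{\dot X_t}{Z}\le-a\|Z\|_2^2$. Together with the reflected estimate, for $d$ large enough,
\[
\|(|X_{t_1}-X_V|-d)_+\|_2\le e^{-at_1}W_2(\mu_0,\mu_V),\quad\forall t_1\ge0.
\]
Now truncate $X_{t_1}$ between $X_V-d$ and $X_V+d$, and start a second solution from the result at time $t_1$. Contraction in $L^2$ and Theorem \ref{thm:main} give
\[
W_2(\mu_t,\mu_V)\le e^{-at_1}W_2(\mu_0,\mu_V)+C_Ve^{-\lambda(t-t_1)}.
\]
It remains to choose $t_1=\lambda t/(a+\lambda)$.
\end{proof}

\section{Application to log gases}\label{sec:log}
Let $s=\frac12$ and $R=1$. Then $\kappa=\frac12$, $\lambda_+=2$, the $p_n$ are the Chebyshev polynomials $U_n$, and $KU_{n-1}=U_{n-1}/n$. If $f$ is a polynomial with $f(\cos\vartheta)=\sum c_n\cos n\vartheta$, then $f'=\sum nc_nU_{n-1}$, and
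\[
\int f'\,G_{[-1,1]}f'\,dx=\frac12\sum nc_n^2.
\]
By \cite[Proposition 1]{LP13}, this is the coefficient of $\lambda$ in \eqref{eq:poincare}. So $\lambda(\mu_V)$ is indeed the best constant in that inequality.

\begin{proof}[Proof of Theorem \ref{thm:log}]
For a weight $w$, the number $1/\Lambda(w)$ is the smallest $\lambda>0$ for which $K^{-1}\psi=\lambda w\psi$ has a non-zero solution $\psi=\sum_{n\ge1}a_nU_{n-1}$ in $L^2(\sigma)$. Equivalently,
\begin{equation}\label{eq:rayleigh}
\Lambda(w)=\sup_{\psi\ne0}\frac{\int w\psi^2\,d\sigma}{\sum na_n^2}.
\end{equation}
If $w$ is even, Lemma \ref{lem:perron} allows us to restrict to even $\psi$.

\emph{The Marchenko--Pastur law.} By \eqref{eq:lambdaLambda}, $\lambda_-=1/\Lambda(1+x)$. For $w=1+x$, the eigenvalue equation is
\[
a_{n-1}+a_{n+1}=\frac{2(n-\lambda)}{\lambda}\,a_n\quad(n\ge1),\qquad a_0=0.
\]
The sequence $J_{n-\lambda}(\lambda)$ is a non-zero square-summable solution of this recurrence. Every square-summable solution is a multiple of it, because the Wronskian of two solutions is constant. Hence the eigenvalues are exactly the positive roots of $J_{-\lambda}(\lambda)=0$.

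\emph{The arcsine law.} Here $h=1/(2(1-x^2))$, so the gap is $1/\Lambda(1-x^2)$. For $w=1-x^2$ and even $\psi$, put $a_{2j+1}=(-1)^jb_j$ and $z=\lambda/4$. The eigenvalue equation becomes
\[
b_{j-1}+b_{j+1}=\frac{2(j+\frac12-z)}{z}\,b_j\quad(j\ge0),\qquad b_{-1}=b_0.
\]
As before, $b_j$ is a multiple of $J_{j+1/2-z}(z)$, and the gap equals $4z_0$.

\emph{Even potentials.} Let $|x|<1$, $|y|\le1$ and $P=(1-x^2)(1-y^2)$. Computing the integral \eqref{eq:kernel} gives
\[
k(x,y)=\frac1{2\sqrt P}\operatorname{artanh}\frac{\sqrt P}{1-xy}=\frac12\sum_{j\ge0}\frac{P^j}{(2j+1)(1-xy)^{2j+1}}.
\]
By Jensen's inequality, the average of the two numbers $(1\pm xy)^{-2j-1}$ is at least $(1-x^2y^2)^{-2j-1}$, and hence at least $(1-x^2y^2)^{-j-1}$. Using $2j+1\le3^j$ and summing the geometric series, we obtain
\[
k(x,y)+k(x,-y)\ge\frac1{1-x^2y^2-P/3}=\frac{1}{y^2(1-x^2)+(1-y^2)\,w_\circ(x)},\qquad w_\circ(x)=\frac{2+x^2}3.
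\]
If $V$ is even, so is the mixing measure $m$ of $\mu_V$. With $\alpha=\int y^2\,dm$, a second use of Jensen's inequality gives $1/h\le2[\alpha(1-x^2)+(1-\alpha)w_\circ]$. Therefore
\begin{equation}\label{eq:even}
\frac1{\lambda(\mu_V)}\le\alpha\,\Lambda(1-x^2)+(1-\alpha)\,\Lambda(w_\circ).
\end{equation}

It remains to compare the two terms. The test function $\psi=U_0-U_2/7$ in \eqref{eq:rayleigh} gives $\Lambda(1-x^2)\ge163/208$. On the other hand, $w_\circ=\frac34+\frac1{12}U_2\le1$. For even $\psi$, put $S=\sum_{n\ge3}a_n^2$. Then
\[
\int w_\circ\psi^2\,d\sigma\le\frac34a_1^2+\frac16a_1a_3+S\le\frac{109}{144}a_1^2+2S\le\frac{109}{144}\sum na_n^2.
\]
Thus $\Lambda(w_\circ)\le109/144<163/208$. By \eqref{eq:even}, $\lambda(\mu_V)\ge4z_0$, and equality forces $\alpha=1$. This means $m=\frac12(\delta_{-1}+\delta_1)$, so that $\mu_V$ is the arcsine law.
\end{proof}

The decimal values in Theorem \ref{thm:log} are numerical evaluations of the two roots and play no role in the proofs.

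\appendix
\section{Proof of Lemma \ref{lem:structure}}\label{app:structure}
For $s\ge\frac12$, a measure of finite energy has no atoms. For $s<\frac12$, write $W=-c|x|^\alpha$ with $c>0$ and $\alpha=1-2s\in(0,1)$. Suppose that $x_0$ is an atom of $\rho_g$. By dominated convergence,
\[
\lim_{x\to x_0}\frac{W*\rho_g(x)-W*\rho_g(x_0)}{|x-x_0|^\alpha}=-c\,\rho_g(\{x_0\})<0.
\]
The potential $V$ is finite at $x_0$ and at some other point of $B$. On the segment between them, convexity gives $V(x)\le V(x_0)+C_V|x-x_0|$. Hence $\Phi_g<\Phi_g(x_0)\le c_g$ on a small interval, contradicting \eqref{eq:frostman}.

Let $U$ be a component of $B\setminus\supp\rho_g$. For $y\in\supp\rho_g$, the function $x\mapsto W(x-y)-\frac12|B|^{-\eta}x^2$ is convex on $\overline U$, with values in $(-\infty,+\infty]$. Since $\Lip(g)<|B|^{-\eta}$, the function $\Phi_g$ is uniformly convex on $\overline U$. If both endpoints of $U$ belonged to the support, we would have $\Phi_g<c_g$ on $U$, again contradicting \eqref{eq:frostman}. So the support is an interval $[a_g,b_g]$, and $\Phi_g=c_g$ almost everywhere on it.

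To the right of $b_g$, the function $\Phi_g$ is convex and satisfies $\Phi_g\ge c_g\ge\Phi_g(b_g)$ almost everywhere. It is therefore non-decreasing there. The left side is symmetric. Differentiating the identity $\Phi_g=c_g$ twice gives \eqref{eq:EL}.\qed

\section{Proof of Lemma \ref{lem:perron}}\label{app:perron}
The operator $\sqrt wK\sqrt w$ is compact, positive semidefinite and has a non-negative kernel. It therefore has a top eigenvector $e\ge0$, which can be symmetrized if $w$ is even. A multiple $\varphi$ of $\sqrt w\,e$ satisfies \eqref{eq:perron}, the last inequality coming from \eqref{eq:key}. For $\tilde w\ge w$, testing $K^{1/2}\tilde wK^{1/2}$ on $K^{1/2}\varphi$ gives
\[
\Lambda(\tilde w)\ge\Lambda(w)+\frac{\int(\tilde w-w)(K\varphi)^2\,d\sigma}{\int\varphi\,K\varphi\,d\sigma}.
\]
This proves strict monotonicity.

Now let $w$ be smooth. Let $H^r$ be the space of series $\sum a_np_n$ with $\sum(1+n)^{2r}a_n^2<\infty$. The operator $K$ maps $H^r$ boundedly into $H^{r+2s}$. The matrix entry $\int wp_np_j\,d\sigma$ is unchanged when a polynomial of degree less than $|n-j|$ is subtracted from $w$. By Jackson's theorem, it decays faster than any power of $|n-j|$, so multiplication by $w$ is bounded on every $H^r$. Iterating $\varphi=wK\varphi/\Lambda(w)$, we find $\|\varphi\|_{H^r}\le C_{r,w}\|\varphi\|_{L^2(\sigma)}$ for every $r$.

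Since $\|p_n\|_{C^1[-1,1]}$ grows polynomially, it follows that $\varphi\in C^1$ and
\[
\|\varphi\|_{C^1}\le C_w\|\varphi\|_{L^2(\sigma)}\le C_w\|\varphi\|_\infty^{1/2},
\]
where we used $\int\varphi\,d\sigma=1$. Hence $\|\varphi\|_{C^1}\le C_w^2$. For $w=(1-yx)/\kappa$ with $|y|\le1$, the matrix of $w$ is tridiagonal with entries bounded by $2/\kappa$, and $\Lambda(w)\ge1/\kappa$. So $C_w$ depends only on $s$.\qed

\end{document}
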